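# Butterfly Resampling without the Logarithm: Priorities and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Butterfly resampling allows $m=2^S$ processing elements, with $M$ particles each, to resample in $S$ stages of pairwise communication. Its known error bound is of order $\sqrt{S/N}$, where $N=mM$. We determine how far this bound can be improved on the same network, with the same number of stages and the same number of particles per element.

If every stage is conditionally unbiased, as in the existing butterfly algorithms, the best worst-case root mean square error is of order $S^{1/4}/\sqrt N$, even for weights within ten percent of their mean. We construct an unbiased algorithm which escapes this barrier by attaching one random number to each particle. It satisfies the known bound with $S$ removed. Suppose there is one particle per element and the weight ratios are at most $\delta$. Then, input by input, its worst mean square error over bounded test functions is within a factor $O(\delta)$ of that of any butterfly protocol which is unbiased for all positive weights. Under strong mixing, the resulting particle and island filters converge at rate $N^{-1/2}$, uniformly in time, $m$ and $M$.

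## 1 Introduction

Resampling is the step of a particle filter at which processing elements (PEs) have to communicate. Heine, Whiteley and Cemgil (2018), henceforth HWC, organise it into $S=\log_2m$ stages, in each of which a PE communicates with a single partner. The output is unweighted and unbiased. No pairwise scheme can achieve this for all weights in fewer stages, because a dominant particle must be able to reach every PE.

Each stage of their algorithm adds noise, and their error bounds are of order $\sqrt{S/N}$. For a closely related algorithm, Heine et al. (2014) proved a central limit theorem with this scaling and interpreted the logarithm as the cost of bounded-degree interaction. We ask which part of the logarithm is forced by the network, and obtain three answers.

a) Among protocols that are conditionally unbiased at each stage, $\sqrt S$ can be replaced by $S^{1/4}$ in the root mean square bound, and by nothing smaller for worst-case inputs (Theorem 3).

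b) A protocol whose later stages correct the earlier ones removes $S$ altogether, in every $L^r$ and for every input (Theorem 1). Under strong mixing it gives filters with time uniform rate $N^{-1/2}$ (Theorem 4).

c) For $M=1$, this protocol is minimax optimal up to a constant among unbiased butterfly protocols, at every level of weight variability. When the weight ratios are bounded, it is optimal up to a constant for each individual input (Theorem 2).

### 1.1 Resampling on the butterfly network

**Assumption A1.** $m=2^S$ and $N=mM$ for integers $S,M\ge1$.

Label the PEs by $x\in\{0,1\}^S$. At stage $s$, two PEs are paired if their labels differ exactly in coordinate $s$. The *block* $B_s(x)$ of *level* $s$ consists of the $2^s$ labels that agree with $x$ in coordinates $s+1,\dots,S$.

The input consists of particles $\xi^1,\dots,\xi^N$, with $M$ on each PE, together with their weights $g(\xi^i)$. The function $g$ is positive and bounded. Let $W_x$ be the mean weight on PE $x$, and define

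$$
V_B:=\frac1{|B|}\sum_{y\in B}W_y,\qquad V_s(x):=V_{B_s(x)},\qquad \overline W:=\frac1m\sum_xW_x,\qquad w_x:=\frac{W_x}{m\overline W}.
$$

The target is $\mu(\varphi):=\sum_ig(\xi^i)\varphi(\xi^i)/\sum_ig(\xi^i)$, and $\widehat\pi^N$ denotes the empirical measure of the output. Proposition 1 of HWC states that their augmented resampling algorithm is unbiased and satisfies, for every input and $r\ge1$,

$$
\overline W\,\big\|\widehat\pi^N(\varphi)-\mu(\varphi)\big\|_r\le C_r\sqrt{\frac SN}\,\|g\|\operatorname{osc}(\varphi). \tag{1}
$$

Our lower bounds concern the following classes of algorithms.

**Definition 1.** In a *butterfly protocol*, at each stage $s=1,\dots,S$, every PE $x$ replaces its particles by $M$ copies taken from the $2M$ particles of its pair. The choice may be any measurable function of the inputs in $B_s(x)$ and of a random seed shared by all PEs. Let $O^i_s$ be the number of copies of $\xi^i$ after stage $s$. The protocol is

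- *unbiased* if $\mathbb E[O^i_S]=g(\xi^i)/\overline W$ for every $i$ and every input with positive weights;
- *stagewise unbiased* if, for every such input and every $\xi^i$ initially on PE $x$, the sequence $g(\xi^i),V_1(x)O^i_1,\dots,V_S(x)O^i_S$ is a martingale.

The definition allows unlimited side information to guide the choices, since nothing outside $B_s(x)$ can reach $x$ in $s$ stages. Algorithm 3 of HWC is stagewise unbiased. So are their Algorithms 6 and 7, with an island regarded as one particle. The property survives if the draws at each stage are made stratified, residual or systematic, or are coupled across pairs.

The logarithm has previously been avoided by changing the setting. The mixed radix scheme of Heine et al. (2014) lets the number of interacting particles grow linearly in $N$. Sen (2022) obtains rate $N^{-1/2}$ on sparse graphs with a sufficiently large spectral gap, but the particles remain weighted. Varsi et al. (2021) compute offspring numbers globally and then redistribute the particles in further passes. Within the present setting, the best bound we know of is the time uniform $\sqrt{\log_2(m)/N}$ bound given for the island algorithm by Heine (2023, Theorem 2.2).

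### 1.2 Priorities

We describe the algorithm first for $M=1$, writing $\xi_x$ for the input particle of PE $x$. Each PE stores its current weight and a *record*, which consists of a particle and a positive number called its *priority*.

**Algorithm 1** (Priority resampling).

1. PE $x$ takes weight $W_x$, particle $\xi_x$ and priority $W_x/U_x$, where the $U_x$ are independent and uniform on $(0,1)$.
2. For $s=1,\dots,S$, each pair does the following. Let $a\ge b$ be its weights, call the corresponding PEs heavy and light, and put $v:=(a+b)/2$.
   - If the priority on the light PE is below $v$, *overwrite* its record. The particle becomes a copy of the heavy PE's particle, and the priority becomes a fresh variable $P$ with $1/P$ uniform on $[1/a,1/v]$.
   - Toss a fair coin, and on heads exchange the two records.
   - Set both weights to $v$.

A priority is never below the current weight of its PE. In particular, nothing is overwritten when $a=b$.

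When the mean weight around a particle falls, copies of it are created, with priorities between the old and the new mean. If the mean later rises again, precisely those copies are removed. Thus the rounding errors caused by an oscillating mean cancel.

Priorities of the form weight$/U$ come from sequential Poisson sampling (Ohlsson, 1998) and priority sampling (Duffield et al., 2007), where they are used to discard items. The additional ingredient here is the law of the priority given to a copy, which keeps the sample size fixed.

For general $M$, each PE first draws $M$ particles independently from its own weighted sample. There are then two versions, both using the weights $W_x$.

- The *particle version* runs $M$ independent copies of Algorithm 1 side by side, the $j$th on the $j$th particle of every PE.
- The *island version* runs Algorithm 1 once, treating the $M$ particles of a PE as a single particle.

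The first draw needs no communication and counts as part of stage 1, so both versions are butterfly protocols. Both send $M$ particles per pair and stage on average, as Algorithms 3 and 6 of HWC do.

Section 2 analyses Algorithm 1, Section 3 contains the lower bounds, and Section 4 treats the filters. Section 5 discusses the scope of the results. The more technical proofs are in the appendices.

### 1.3 Notations

Test functions are bounded and measurable, with $\|\varphi\|:=\sup|\varphi|$ and $\operatorname{osc}(\varphi):=\sup\varphi-\inf\varphi$. For a random variable, $\|X\|_r:=\mathbb E[|X|^r]^{1/r}$. The constant $C$ is absolute, $C_r$ depends only on $r$, and both may change from line to line. In Sections 2 and 3 the input is fixed, and random inputs are covered by conditioning.

We use Burkholder's inequality in the following form: for martingale differences $X_j$ and $r\ge2$,

$$
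\Big\|\sum_jX_j\Big\|_r^2\le C_r\sum_j\|X_j\|_r^2. \tag{2}
$$

## 2 Priority resampling

**Theorem 1.** *Assume (A1). The particle version of priority resampling is unbiased, and for every input and every $r\ge1$,*

$$
\big\|\widehat\pi^N(\varphi)-\mu(\varphi)\big\|_r\le C_r\operatorname{osc}(\varphi)\Big(\frac1M\sum_xw_x^2\Big)^{1/2}. \tag{3}
$$

*In particular, (1) holds with $S$ replaced by $1$.*

Until the last step of the proof we take $M=1$.

### 2.1 Properties of priority resampling

A block $B$ of level $s\ge1$ is the union of two blocks of level $s-1$. Denote them by $H_B$ and $L_B$, with $V_{H_B}\ge V_{L_B}$. We also need the maxima

$$
V_B^*:=\max_{B'\supseteq B}V_{B'},\qquad V_x^*:=V^*_{\{x\}}=\max_{0\le s\le S}V_s(x).
$$

For uniform $x$, the sequence $V_S(x),\dots,V_0(x)$ is a martingale. Hence Doob's inequality gives

$$
\sum_x(V_x^*)^2\le4\sum_xW_x^2. \tag{4}
$$

**Lemma 1.** *Let $B$ have level $s$, and let $t\ge V_B$.*

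a) *For $y,z\in B$, after stage $s$ PE $z$ holds a copy of $\xi_y$ with priority at least $t$ with probability $W_y/(2^st)$.*

b) *If $s\ge1$, a given pair in $B$ creates a copy with priority at least $t$ at stage $s$ with probability $(V_{H_B}/t-1)_+$.*

Taking $s=S$ and $t=\overline W$ in part a) shows that Algorithm 1 is unbiased.

To bound the error we follow the records as they move. Name each record after the PE on which it starts, and let it keep that name when it is overwritten. At stage $s$, the records of $L_B$ are paired with those of $H_B$. We call this bijection the *matching* of $B$. List the blocks of positive level in a fixed order of non-decreasing level.

Let $\eta_x$ be the final particle of record $x$. Let $\tau_x$ be the last stage at which this record is overwritten, with $\tau_x=0$ if it never is, and put $\tau:=(\tau_x)_x$. For $B$ of level $s\ge1$, define

$$
K_B:=\{x\in B:\tau_x=s\},\qquad \theta_B:=\frac{|K_B|}{2^{s-1}}.
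$$

For any block $B$, define

$$
D_B:=\prod_{B':\,B\subseteq H_{B'}}(1+\theta_{B'}),\qquad D_x:=D_{\{x\}}.
$$

**Lemma 2.** *Let $B$ have level $s\ge1$.*

a) *The $\tau_x$ are independent of each other and of the coins, and $\mathbb P(\tau_x=0)=W_x/V_x^*$.*

b) *We have $K_B\subseteq L_B$. If $x\in K_B$, then $\tau_y<s$ for every $y\in H_B$. Moreover $D_x=D_B$, and $\eta_x=\eta_y$ for the record $y$ matched with $x$ in $B$.*

c) *Given $\tau$ and the matchings of the blocks listed before $B$, the record matched with any $x\in L_B$ is uniform on $H_B$.*

Part b) is the purpose of the priorities. It says that a copy which survives is always taken from a record that is never overwritten again. All overwrites other than the last ones can therefore be ignored.

The variable $D_x$ will turn out to be the conditional mean number of outputs that descend from record $x$, itself included. Its moments are controlled by its mean, uniformly in $S$.

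**Lemma 3.** *The variable $D_x$ is a function of $(\tau_y)_{y\ne x}$. It has mean $V_x^*/\overline W$, and $\|D_x\|_r\le C_rV_x^*/\overline W$ for all $r\ge1$.*

### 2.2 Proof of Theorem 1 by two martingale differences

Put $Z:=\sum_x\varphi(\eta_x)=m\widehat\pi^N(\varphi)$ and $\psi_x:=\mathbb E[\varphi(\eta_x)\mid\tau]$. For each block of positive level, put

$$
X_B:=\sum_{x\in K_B}\varphi(\eta_x)-\theta_B\sum_{y\in H_B}\varphi(\eta_y).
$$

We write $\|\cdot\|_{r,\tau}$ for the $L^r$ norm conditional on $\tau$.

**Proposition 1.** *The following statements hold.*

a) *Given $\tau$, the $X_B$ are martingale differences in the listed order, and $Z-\mathbb E[Z\mid\tau]=\sum_BD_BX_B$.*

b) *For $r\ge2$, we have $\|X_B\|_{r,\tau}^2\le C_r\sum_{x\in K_B}\|\varphi(\eta_x)\|_{r,\tau}^2$.*

c) *For each $x$, the variable $\mathbb E[Z\mid\tau]-D_x\psi_x$ is a function of $(\tau_y)_{y\ne x}$.*

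The sets $K_B$ are disjoint, so each record contributes once to the next bound, however many stages there are.

**Proposition 2.** *Let $I_x:=\mathbb I[\tau_x\ne0]$. For $r\ge2$,*

$$
\|Z-\mathbb EZ\|_r^2\le C_r\sum_x\Big\|I_xD_x\big(|\varphi(\eta_x)|+|\varphi(\xi_x)|\big)\Big\|_r^2. \tag{5}
$$

*Proof.* By (2), Proposition 1a) and b), and the identity $D_B=D_x$ for $x\in K_B$,

$$
\big\|Z-\mathbb E[Z\mid\tau]\big\|_{r,\tau}^2\le C_r\sum_x\|I_xD_x\varphi(\eta_x)\|_{r,\tau}^2 .
$$

Taking $L^{r/2}$ norms and applying Minkowski's inequality gives the same bound with unconditional norms.

Now let $F:=\mathbb E[Z\mid\tau]$, and let $\mathbb E_x$ denote integration over $\tau_x$ alone. We have $\psi_x=\varphi(\xi_x)$ when $I_x=0$, and $D_x$ does not depend on $\tau_x$. By Proposition 1c), therefore, $F-I_xD_x(\psi_x-\varphi(\xi_x))$ does not depend on $\tau_x$. Jensen's inequality gives

$$
\|F-\mathbb E_xF\|_r\le2\big\|I_xD_x\big(\varphi(\eta_x)-\varphi(\xi_x)\big)\big\|_r .
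$$

Reveal the $\tau_x$ one at a time. By independence, the corresponding martingale differences of $F$ are conditional expectations of the variables $F-\mathbb E_xF$, so they obey the same bounds. A second application of (2) completes the proof. ∎

*Proof of Theorem 1.* We may assume that $r\ge2$ and, after subtracting a constant, that $\|\varphi\|\le\operatorname{osc}(\varphi)$. For $M=1$, (5), Lemma 3 and (4) give

$$
\|Z-\mathbb EZ\|_r^2\le C_r\operatorname{osc}(\varphi)^2\sum_x\frac{(V_x^*)^2}{\overline W^2}\le C_r\operatorname{osc}(\varphi)^2m^2\sum_xw_x^2,
$$

which is (3).

For general $M$, the $M$ runs, each taken together with its initial draws $\check\xi_x$, are independent and identically distributed. In one run, $\sum_xw_x\varphi(\check\xi_x)$ has mean $\mu(\varphi)$. By (2), its error is at most $C_r\operatorname{osc}(\varphi)(\sum_xw_x^2)^{1/2}$ in $L^r$. Algorithm 1 adds a conditionally centred error of the same order. Averaging the runs and using (2) gives unbiasedness and (3). The last claim follows from $\overline W^2\sum_xw_x^2\le\|g\|^2/m$. ∎

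For islands we shall need a bound in terms of the typical size of $\varphi$.

**Corollary 1.** *If $M=1$, $\max_xW_x\le\delta\min_xW_x$ and $r\ge2$, then*

$$
\big\|\widehat\pi^N(\varphi)-\mu(\varphi)\big\|_r\le\frac{C_r\delta^2}{\sqrt m}\Big(\frac1m\sum_x|\varphi(\xi_x)|^{2r}\Big)^{1/(2r)} .
$$

*Proof.* By the Cauchy–Schwarz inequality and Lemma 3, the $x$th term of (5) is at most $C_r\delta^2(\|\varphi(\eta_x)\|_{2r}^2+|\varphi(\xi_x)|^2)$. Unbiasedness gives $\sum_x\mathbb E|\varphi(\eta_x)|^{2r}\le\delta\sum_x|\varphi(\xi_x)|^{2r}$. Apply Jensen's inequality to the average over $x$. ∎

## 3 Lower bounds for butterfly protocols

In this section the input particles are distinct, say $\xi^i=i$, so that their weights and test values can be chosen freely. The *risk* of a protocol at a given input is

$$
\mathcal R:=\sup_{\|\varphi\|\le1}\mathbb E\big|\widehat\pi^N(\varphi)-\mu(\varphi)\big|^2 .
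$$

Averaging over independent uniform signs $\varphi(\xi^i)=\pm1$ shows that

$$
\mathcal R\ge\frac1{N^2}\sum_i\operatorname{Var}(O_S^i). \tag{6}
$$

### 3.1 Unbiased protocols

Let $\mathrm{cv}$ be the coefficient of variation of the $W_x$, so that $1+\mathrm{cv}^2=m\sum_xw_x^2$.

**Theorem 2.** *Assume (A1) with $M=1$.*

a) *At every input, every unbiased butterfly protocol has*
$$\mathcal R\ge(m\overline W)^{-2}\sum_xW_x(V_x^*-W_x).$$

b) *At every input, Algorithm 1 has*
$$\mathcal R\le C\,(m\overline W)^{-2}\sum_xV_x^*(V_x^*-W_x).$$
*In particular, if $\max_xW_x\le\delta\min_xW_x$, its risk is at most $C\delta$ times that of any unbiased butterfly protocol.*

c) *Let $0<c\le\sqrt m$. The supremum of $\mathcal R$ over inputs with $\mathrm{cv}\le c$ is at least $c(1+c)/(60m)$ for every unbiased butterfly protocol, and at most $Cc(1+c)/m$ for Algorithm 1.*

Multinomial resampling has risk at most $1/m$ for all weights. Part c) shows that one pass through the butterfly cannot match this, so for $M=1$ the dependence of (3) on the weights is unavoidable.

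The proof rests on the fact that unbiasedness at the end determines all the intermediate means.

**Lemma 4.** *If $M=1$, every unbiased butterfly protocol satisfies $\mathbb E[O_s^x]=W_x/V_s(x)$ for all $x$ and $s$.*

*Proof.* Let $B=B_s(x)$. The number of copies can at most double in a stage, so

$$
2^{S-s}\,\mathbb E[O^x_s]\ge\mathbb E[O_S^x]=\frac{mW_x}{\sum_yW_y}.
$$

The left side does not depend on the weights outside $B$. Letting those weights tend to zero gives $\mathbb E[O^x_s]\ge W_x/V_B$. Both sides sum to $2^s$ over $x\in B$, so equality holds. ∎

*Proof of Theorem 2.* By Lemma 4,

$$
\mathbb P(O_S^x>0)\le\min_s\mathbb E[O_s^x]=W_x/V_x^*.
$$

The Cauchy–Schwarz inequality then gives $\mathbb E[(O_S^x)^2]\ge W_xV_x^*/\overline W^2$, and a) follows from (6).

For b), take $r=2$ in (5). By Lemmas 2a) and 3, $I_x$ and $D_x$ are independent and

$$
\mathbb E[I_xD_x^2]\le C\Big(1-\frac{W_x}{V_x^*}\Big)\frac{(V_x^*)^2}{\overline W^2}.
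$$

The comparison with a) follows from $V_x^*\le\delta W_x$. Part c) is deduced from a) and b) in Appendix B. ∎

### 3.2 Stagewise unbiased protocols

Lemma 4 constrains only the unconditional means. Imposing the corresponding conditional means has a cost that grows with $S$.

To attain that cost we use the *balanced rule*. In a pair with weights $a\ge b$, the light PE copies the heavy PE's particle with probability $(a-b)/(a+b)$, using fresh randomness, and otherwise nothing moves. This is systematic resampling of two particles, or equivalently one pivotal step (Deville and Tillé, 1998). It is extended to general $M$ as in the particle version above.

**Theorem 3.** *Assume (A1).*

a) *There is an input with weights in $[9/10,11/10]$ and $\overline W=1$ at which every stagewise unbiased butterfly protocol has*
$$\mathcal R\ge\frac{\sqrt S}{300\,N}.$$

b) *The balanced rule is stagewise unbiased, and at every input*
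$$\overline W\,\big\|\widehat\pi^N(\varphi)-\mu(\varphi)\big\|_2\le\frac{S^{1/4}}{\sqrt N}\,\|g\|\operatorname{osc}(\varphi).$$

Changing the mean of an integer by a small amount $u$ costs a variance of order $u$, rather than $u^2$. The cost of a stagewise unbiased protocol is therefore governed by the total variation of the block means. A bounded martingale with $S$ steps can have total variation of order $\sqrt S$ (Mertens and Zamir, 1977). We write $d_s(x):=|V_s(x)-V_{s-1}(x)|$.

*Proof of part a).* Let $\ell:=\lceil\sqrt S\rceil$ and $h:=1/(10\ell)$. For uniform $x$, the sums

$$
R_j:=\sum_{k=0}^{j-1}(2x_{S-k}-1),\qquad0\le j\le S,
$$

form a simple random walk. Let $T$ be the first $j$ with $|R_j|=\ell$, or $S$ if there is none. Give every particle on PE $x$ the weight $1+hR_T$. Then

$$
V_s(x)=1+hR_{\min(T,S-s)}\in[9/10,11/10],\qquad\overline W=1 .
$$

Optional stopping gives $\mathbb ET=\mathbb ER_T^2\ge S\,\mathbb P(T<S)$, and trivially $\mathbb ET\ge S\,\mathbb P(T=S)$. Hence $\mathbb ET\ge S/2$. Since $\sqrt S\le\ell\le2\sqrt S$,

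$$
\frac1m\sum_x\sum_sd_s(x)\ge\frac{\sqrt S}{40},\qquad\text{and}\qquad \sum_sd_s(x)^2\le\frac1{100}\ \text{ for all }x. \tag{7}
$$

Fix a particle $i$ on PE $x$, and omit $i$ and $x$ from the notation. The sequence $Y_s:=V_sO_s$, with $O_0=1$, is a martingale.

An integer valued variable $O$ whose mean is at distance $u$ from an integer $k$ satisfies

$$
\operatorname{Var}(O)=\mathbb E(O-k)^2-u^2\ge\mathbb E|O-k|-u^2\ge u-u^2 .
$$

Apply this to $O_s$ given $O_0,\dots,O_{s-1}$, with $k=O_{s-1}$ and $u=O_{s-1}d_s/V_s$. We obtain

$$
\mathbb E(Y_s-Y_{s-1})^2\ge\frac{V_0V_s}{V_{s-1}}\,d_s-\frac{d_s^2}{V_{s-1}^2}\,\mathbb EY_{s-1}^2 .
$$

Put $\sigma^2:=\operatorname{Var}(O_S)=\operatorname{Var}(Y_S)$. Then $\mathbb EY_{s-1}^2\le\mathbb EY_S^2\le\sigma^2+121/100$. Summing over $s$ and using the second bound in (7) gives

$$
\sigma^2\ge\frac{81}{110}\sum_sd_s-\frac1{81}\Big(\sigma^2+\frac{121}{100}\Big).
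$$

By the first bound in (7), the average of $\sigma^2$ over all particles is at least

$$
\frac{81}{82}\Big(\frac{81}{4400}\sqrt S-\frac{121}{8100}\Big)\ge\frac{\sqrt S}{300}.
$$

The claim follows from (6). ∎

Part b) is proved in Appendix B.

**Remark 1.** For $M=1$, Lemma 4 also determines the least possible traffic. Let $B$ have level $s$ and halves with mean weights $a\ge b$. After stage $s$, it contains on average $2^{s-1}\cdot 2a/(a+b)$ copies of particles from $H_B$. At most $2^{s-1}$ of these are on PEs of $H_B$. So on average at least $2^{s-1}(a-b)/(a+b)$ particles are transferred within $B$ at this stage.

The balanced rule attains this number. It therefore minimises the expected number of transfers among all unbiased butterfly protocols, at every input, and the minimum is $\frac12\sum_{x,s}d_s(x)/V_s(x)$. By (7) and by (11) in Appendix B, its worst case over weights in $[9/10,11/10]$ is of order $m\sqrt S$. For comparison, Algorithm 7 of HWC makes a transfer in each pair with probability at least $1/2$, and hence at least $mS/4$ transfers on average.

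## 4 Particle filter with priority resampling

Let $\pi_0$ be an initial distribution, $f$ a Markov kernel, and $(g_n)_{n\ge0}$ the likelihoods of a fixed observation sequence. Put

$$
\Psi_n(\nu)(\varphi):=\frac{\nu(g_n\varphi)}{\nu(g_n)},\qquad\Phi_{n+1}(\nu):=\Psi_n(\nu)f .
$$

The prediction distributions satisfy $\pi_{n+1}=\Phi_{n+1}(\pi_n)$.

The filter starts from $N$ independent draws from $\pi_0$. At time $n$ it applies priority resampling with weight function $g_n$, and then moves each particle independently according to $f$. Let $\pi_n^N$ and $\widehat\pi_n^N$ be its empirical measures before and after resampling. The assumptions are those of HWC.

**Assumption A2.** Each $g_n$ is positive and bounded.

**Assumption A3.** There are $\delta\ge1$ and $\epsilon\in(0,1)$ such that $g_n(\zeta)\le\delta g_n(\zeta')$ and $f(\zeta,\cdot)\ge\epsilon f(\zeta',\cdot)$ for all $n,\zeta,\zeta'$.

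For random probability measures, write $\rho_r(\nu,\nu'):=\sup_{\|\varphi\|\le1}\|\nu(\varphi)-\nu'(\varphi)\|_r$.

**Theorem 4.** *Assume (A1) and (A2), and let $r\ge1$.*

a) *For the particle version, $\rho_r(\pi_n^N,\pi_n)\le C_{n,r}/\sqrt N$ for every $n$, where $C_{n,r}$ depends on the model but not on $m$ or $M$.*

b) *If (A3) also holds, then for both the particle and the island version*
$$\sup_{n\ge0}\rho_r(\pi_n^N,\pi_n)\le\frac{C_{r,\delta,\epsilon}}{\sqrt N}.$$

For the particle version this is Theorem 1 of HWC with $S$ removed. For the island version it gives a time uniform rate, jointly in $m$ and $M$, without the logarithm of Heine (2023).

### 4.1 Preliminary results

The first lemma is the standard telescoping bound (see Del Moral, 2004, Section 7.4). We state it for arbitrary random measures, because we also apply it along the ancestral line of an island. Both lemmas are proved in Appendix C.

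**Lemma 5.** *Assume (A2) and (A3), and put $\lambda:=1-\epsilon^2$. For any random probability measures $\nu_0,\dots,\nu_n$, with $\Phi_0(\nu_{-1}):=\pi_0$,*

$$
\rho_r(\nu_n,\pi_n)\le\frac{2\delta}\epsilon\sum_{p=0}^n\lambda^{n-p}\rho_r\big(\nu_p,\Phi_p(\nu_{p-1})\big).
$$

In the island version, let $\pi_n^x$ and $\check\pi_n^x$ be the empirical measures on PE $x$ at time $n$, before and after the resampling within that PE.

**Lemma 6.** *Assume (A1)–(A3), and let $J$ be a uniform PE independent of the algorithm. For the island version and all $r\ge1$,*

$$
\sup_{n\ge0}\rho_r\big(\check\pi_n^J,\Psi_n(\pi_n)\big)\le\frac{C_{r,\delta,\epsilon}}{\sqrt M}.
$$

### 4.2 Convergence

*Proof of Theorem 4.* Take $r\ge2$. By (2) and conditional independence,

$$
\rho_r(\pi_0^N,\pi_0)\le\frac{C_r}{\sqrt N},\qquad\rho_r(\pi_{n+1}^N,\widehat\pi_n^Nf)\le\frac{C_r}{\sqrt N}. \tag{8}
$$

Part a) is proved by induction. Centre $\varphi$ so that $\pi_n(g_n\varphi)=0$ and $\|\varphi\|\le2$. Then

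$$
\begin{aligned}
\pi_n(g_n)\widehat\pi_n^N(\varphi)={}&(\pi_n-\pi_n^N)(g_n)\,\widehat\pi_n^N(\varphi)+(\pi_n^N-\pi_n)(g_n\varphi)\\
&+\big\{\pi_n^N(g_n)\widehat\pi_n^N(\varphi)-\pi_n^N(g_n\varphi)\big\}.
\end{aligned}
$$

The first two terms are $O(N^{-1/2})$ in $L^r$ by the induction hypothesis, and so is the last by Theorem 1. Thus $\rho_r(\widehat\pi_n^N,\Psi_n(\pi_n))=O(N^{-1/2})$, and (8) completes the induction.

For b), by Lemma 5 and (8) it suffices to prove that

$$
\sup_n\rho_r\big(\widehat\pi_n^N,\Psi_n(\pi_n^N)\big)\le\frac{C_{r,\delta,\epsilon}}{\sqrt N}. \tag{9}
$$

Under (A3) we have $w_x\le\delta/m$, so for the particle version (9) follows from (3).

For the island version, note that $\Psi_n(\pi_n^N)=\sum_xw_x\Psi_n(\pi_n^x)$. The $N$ draws within the PEs are conditionally independent, so (2) gives

$$
\rho_r\Big(\sum_xw_x\check\pi_n^x,\ \Psi_n(\pi_n^N)\Big)\le\frac{C_r\delta}{\sqrt N}.
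$$

Now condition on those draws and apply Corollary 1 to the islands, with test value $\check\pi_n^x(\varphi)-\Psi_n(\pi_n)(\varphi)$ on island $x$. Taking expectations and using Jensen's inequality gives

$$
\rho_r\Big(\widehat\pi_n^N,\ \sum_xw_x\check\pi_n^x\Big)\le\frac{C_r\delta^2}{\sqrt m}\,\rho_{2r}\big(\check\pi_n^J,\Psi_n(\pi_n)\big).
$$

Lemma 6 now yields (9). ∎

## 5 Conclusions

The factor $S$ in the mean square error of butterfly resampling has two sources. One factor $\sqrt S$ is removed by coupling the draws within a pair. The other is forced, in the worst case, by conditional unbiasedness at each stage, and priorities remove it. Neither is forced by the network.

Like (1), the lower bounds concern a single resampling step, and they assume the fixed butterfly with exactly $S$ stages. They do not cover protocols that first shuffle the particles or gather the weights in additional stages. Theorem 2 uses unbiasedness for all positive weights. Theorem 3 does not assert that a filter typically produces the input constructed there. Nor do we address the conjecture of HWC that their rate is sharp for their own filter.

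Our analysis of Algorithm 1 relies on random exchanges, which move of order $mS$ particles when $M=1$. By Remark 1, order $m\sqrt S$ transfers suffice for unbiasedness when the weight ratios are bounded. Whether one protocol can attain both the optimal error and the optimal traffic remains open.

## References

Borcea, J., Brändén, P. and Liggett, T. M. (2009) Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.*, **22**, 521–567.

Del Moral, P. (2004) *Feynman–Kac Formulae*. New York: Springer.

Deville, J.-C. and Tillé, Y. (1998) Unequal probability sampling without replacement through a splitting method. *Biometrika*, **85**, 89–101.

Duffield, N., Lund, C. and Thorup, M. (2007) Priority sampling for estimation of arbitrary subset sums. *J. ACM*, **54**, Article 32.

Heine, K. (2023) Augmented island resampling particle filters for particle Markov chain Monte Carlo. arXiv:2312.06484.

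Heine, K., Whiteley, N. and Cemgil, A. T. (2018) Parallelising particle filters with butterfly interactions. arXiv:1812.01502.

Heine, K., Whiteley, N., Cemgil, A. T. and Güldaş, H. (2014) Butterfly resampling: asymptotics for particle filters with constrained interactions. arXiv:1411.5876.

Mertens, J.-F. and Zamir, S. (1977) The maximal variation of a bounded martingale. *Israel J. Math.*, **27**, 252–276.

Ohlsson, E. (1998) Sequential Poisson sampling. *J. Official Statist.*, **14**, 149–162.

Sen, D. (2022) Particle filter efficiency under limited communication. *Biometrika*, **109**. arXiv:1904.09623.

Shao, Q.-M. (2000) A comparison theorem on moment inequalities between negatively associated and independent random variables. *J. Theoret. Probab.*, **13**, 343–356.

Varsi, A., Maskell, S. and Spirakis, P. G. (2021) An $O(\log_2N)$ fully-balanced resampling algorithm for particle filters on distributed memory architectures. *Algorithms*, **14**, 342.

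## Appendix A: Proofs for Section 2

*Proof of Lemma 1.* Part a) holds for $s=0$ by the choice of initial priorities. Suppose it holds at level $s-1$, and consider a pair in $B$ with weights $a\ge b$ and mean $v$. Its two records are independent, since they were produced in disjoint blocks.

Summing a) over $y\in L_B$ shows that the light record is overwritten with probability $1-b/v=a(1/v-1/a)$. If $a>b$, the new priority is at least $t\ge v$ with probability $(1/t-1/a)_+/(1/v-1/a)$. The product is $(a/t-1)_+$, which is also correct when $a=b$. This proves b).

Now count the expected number of copies of $\xi_y$ in the pair that have priority at least $t$, just before the coin toss. For $y\in L_B$ it is $W_y/(2^{s-1}t)$, since such a record is not overwritten. For $y\in H_B$ it is

$$
\frac{W_y}{2^{s-1}a}\Big\{\min\Big(1,\frac at\Big)+\Big(\frac at-1\Big)_+\Big\}=\frac{W_y}{2^{s-1}t}.
$$

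The coin assigns half of this expectation to each PE, which proves a) at level $s$. ∎

*Proof of Lemma 2.* a) Without changing the law of the algorithm, give each record its own independent uniform variable for every stage, to be used if it is overwritten.

Before stage $s$, record $x$ lies in $B_{s-1}(x)$, whatever the coins show. Its PE then has weight $V_{s-1}(x)$, and the partner PE has weight $2V_s(x)-V_{s-1}(x)$. The record is overwritten exactly when its priority is below $V_s(x)$, which cannot happen on the heavy side. Its priorities, and hence $\tau_x$, are therefore functions of its own uniform variables. Finally, $\tau_x=0$ if and only if $W_x/U_x\ge V_x^*$.

b) Only light records are overwritten, so $K_B\subseteq L_B$. Let $x\in K_B$, and let $P$ be the priority it receives at stage $s$. The record is not overwritten again, so

$$
V_B^*\le P\le V_{H_B}.
$$

Every record $y\in H_B$ enters stage $s$ with priority at least $V_{H_B}\ge V_B^*$. It is therefore never overwritten from that stage on. Thus $\tau_y<s$, and $x$ copies the final particle of its partner.

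Suppose $x\in H_{B'}$ for a block $B'$ of level at most $s$. Then $K_{B'}$ is empty, since otherwise the statement just proved would give $\tau_x<s$. Such blocks contribute a factor $1$ to $D_x$, so $D_x=D_B$.

c) Let $\sigma_u(y)$ be the PE holding record $y$ after stage $u$. For $e\in\{0,1\}^{s-1}$, put $e_{[u]}:=(e_1,\dots,e_u,0,\dots,0)$. Transform the coins used inside $H_B$ at each stage $u<s$ as follows. Give the coin of each pair to the translate of that pair by $e_{[u-1]}$ modulo 2, and reverse the coin if $e_u=1$.

This transformation preserves the law of the coins. By induction on $u$, it replaces $\sigma_u(y)$ by $\sigma_u(y)\oplus e_{[u]}$ for all $y\in H_B$ and $u<s$. A common translation does not change which records are paired. Hence $\tau$ and the matchings of all blocks listed before $B$ are unchanged, and so is $\sigma_{s-1}(x)$.

As $e$ ranges over $\{0,1\}^{s-1}$, the partner of $x$ at stage $s$ runs through each record of $H_B$ exactly once. Averaging over $e$ proves the claim. ∎

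*Proof of Lemma 3.* The sets $L_B$ with $x\in H_B$ are disjoint and do not contain $x$. The factors of $D_x$ are therefore independent, and none involves $\tau_x$.

A copy created in $B$ survives to the end exactly when its priority is at least $V_B^*$. By Lemma 1b),

$$
1+\mathbb E\theta_B=1+\Big(\frac{V_{H_B}}{V_B^*}-1\Big)_+=\frac{V_{H_B}^*}{V_B^*}.
$$

Also $V_{L_B}^*=V_B^*$. The product along the blocks containing $x$ telescopes to $\mathbb ED_x=V_x^*/\overline W$.

If $B$ has level $s$, then $\theta_B$ is an average of $2^{s-1}$ independent indicators, so $\operatorname{Var}(\theta_B)\le2^{-s}$. For $r\ge2$, Taylor's formula on $[0,1]$ gives

$$
\mathbb E(1+\theta_B)^r\le(1+\mathbb E\theta_B)^r(1+C_r2^{-s}).
$$

There is at most one factor for each level, and $\prod_{s\ge1}(1+C_r2^{-s})<\infty$. ∎

*Proof of Proposition 1.* a) Let $B$ have level $s$. If $K_B$ is empty, then $X_B=0$. Otherwise, by Lemma 2b), the particles $(\eta_y)_{y\in H_B}$ are determined by $\tau$ and the matchings of lower level, and $X_B$ is determined by these and the matching of $B$. By Lemma 2c), the conditional mean of $X_B$ given $\tau$ and the earlier matchings is zero.

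For a block $B$ of level $s$, let $Z_B$ be the sum of $\varphi(\eta_x)$ over those $x\in B$ with $\tau_x\le s$. When $\theta_B>0$, every record of $H_B$ appears in $Z_{H_B}$. Hence in all cases

$$
Z_B=(1+\theta_B)Z_{H_B}+Z_{L_B}+X_B .
$$

Iterating down from the block of level $S$ gives

$$
Z=\sum_{x:\tau_x=0}D_x\varphi(\xi_x)+\sum_BD_BX_B .
$$

The first sum is a function of $\tau$ and the second has conditional mean zero, which proves a).

b) We use two published results.

- A deterministic $0$–$1$ vector that is subjected to a sequence of fixed transpositions, each applied independently with probability $1/2$, has negatively associated coordinates (Borcea et al., 2009, Theorems 4.9 and 4.20).
- Centred negatively associated variables satisfy Rosenthal's inequality (Shao, 2000): for $r\ge2$,
$$\mathbb E\Big|\sum_jY_j\Big|^r\le C_r\Big\{\sum_j\mathbb E|Y_j|^r+\Big(\sum_j\mathbb EY_j^2\Big)^{r/2}\Big\}.$$

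Assume $k:=|K_B|\ge1$. For a PE $z\in L_B$, let $\kappa_z$ indicate that $z$ holds a record of $K_B$ after stage $s-1$. Let $h_z$ be the value of $\varphi$ at the particle then held by the stage-$s$ partner of $z$. We have

$$
X_B=\sum_{z\in L_B}(\kappa_z-\theta_B)h_z .
$$

Condition on $\tau$ and on the coins used in $H_B$ before stage $s$. This fixes the $h_z$. The vector $\kappa$ is obtained from the indicator of $K_B$ by the exchanges inside $L_B$, which are independent of the conditioning. It is therefore negatively associated. Each record is uniformly placed in $L_B$, so $\kappa_z$ has mean $\theta_B$. All its central absolute moments of order at least 2 are at most $\theta_B$.

Apply Rosenthal's inequality separately to the terms with $h_z\ge0$ and to those with $h_z<0$. With $A:=2^{1-s}\sum_z|h_z|^r$, the conditional $r$th absolute moment of $X_B$ is at most

$$
C_r\Big\{\theta_B\sum_z|h_z|^r+\Big(\theta_B\sum_zh_z^2\Big)^{r/2}\Big\}\le C_r(k+k^{r/2})A\le 2C_rk^{r/2}A .
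$$

By Lemma 2b) and c), $\mathbb E[A\mid\tau]=\|\varphi(\eta_x)\|_{r,\tau}^r$ for each $x\in K_B$. This proves b).

c) Given $\tau$, consider the following Markov chain on records. It stops at $y$ if $\tau_y=0$, and it jumps from $y\in K_B$ to a uniform element of $H_B$. By Lemma 2b), $\tau$ strictly decreases along the chain, so the chain stops and visits each record at most once. By Lemma 2b) and c), $\psi_y$ is the mean of $\varphi(\xi_{y'})$, where $y'$ is the end point of the chain started at $y$.

Start one chain at every record, and let $G_x$ be the expected number of chains that visit $x$. These chains contribute $G_x\psi_x$ to $\mathbb E[Z\mid\tau]=\sum_y\psi_y$. The contribution of the paths that avoid $x$ does not involve $\tau_x$.

It remains to show that $G_x=D_x$, which we do by downward induction on $\tau_x$. A record $y\in K_B$ with $x\in H_B$ has $\tau_y>\tau_x$, so $G_y=D_y=D_B$. Therefore

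$$
G_x=1+\sum_{B:\,x\in H_B}\ \sum_{y\in K_B}\frac{G_y}{|H_B|}=1+\sum_{B:\,x\in H_B}\theta_BD_B=D_x,
$$

where the last sum telescopes. ∎

## Appendix B: Proofs for Section 3

*Proof of Theorem 2c).* Take $L^2$ norms with respect to uniform $x$. If $\mathrm{cv}\le c$, Doob's inequality gives $\|V^*-\overline W\|_2\le2c\overline W$. Hence $\|V^*\|_2\le(1+2c)\overline W$ and $\|V^*-W\|_2\le3c\overline W$. The upper bound follows from part b) and the Cauchy–Schwarz inequality.

For the lower bound with $c\le1/2$, give the two PEs of each first-stage pair the weights $1\pm c$. Part a) gives

$$
\mathcal R\ge\frac{c(1-c)}{2m}\ge\frac{c(1+c)}{6m}.
$$

For $c>1/2$, let $k$ be the least power of two in $[2,m]$ with $5m/(4k)\le1+c^2$. In one block of size $k$, give each first-stage pair the weights $1/2$ and $3/2$. Give any remaining PEs a common weight $\gamma>0$. For small $\gamma$ we have $1+\mathrm{cv}^2\le5m/(4k)$, so $\mathrm{cv}\le c$. As $\gamma\to0$, the bound in part a) tends to $1/(8k)$.

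Either $k=2$, or $5m/(2k)>1+c^2$ by minimality. Since $1/2<c\le\sqrt m$, in both cases

$$
\frac1{8k}\ge\frac{c^2}{20m}\ge\frac{c(1+c)}{60m}.\qquad∎
$$

*Proof of Theorem 3b).* First let $M=1$. Consider a pair with weights $a\ge b$, mean $v$, and test values $\varphi_H$ and $\varphi_L$. Let $I$ indicate that a copy is made, so that $I$ has mean $p=(a-b)/(a+b)$. The weighted sum of the test values changes by

$$
v\{\varphi_H+\varphi_L+I(\varphi_H-\varphi_L)\}-(a\varphi_H+b\varphi_L)=v(I-p)(\varphi_H-\varphi_L).
$$

This has conditional mean zero, which gives stagewise unbiasedness. Its variance is at most $v(a-v)\operatorname{osc}(\varphi)^2$. Summing over pairs and stages,

$$
\overline W^2\operatorname{Var}\big(\widehat\pi^N(\varphi)\big)\le\frac{\|g\|\operatorname{osc}(\varphi)^2}{2m^2}\sum_x\sum_sd_s(x). \tag{10}
$$

The increments of the block means are orthogonal for uniform $x$. By the Cauchy–Schwarz inequality,

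$$
\frac1m\sum_x\sum_sd_s(x)\le\sqrt S\,\Big(\frac1m\sum_x(W_x-\overline W)^2\Big)^{1/2}\le\frac{\sqrt S\,\|g\|}2. \tag{11}
$$

So the right side of (10) is at most $\sqrt S\,\|g\|^2\operatorname{osc}(\varphi)^2/(4m)$.

For general $M$, the initial draws are unbiased, and in each run they add at most $\|g\|^2\operatorname{osc}(\varphi)^2/(4m)$ to this bound. Averaging the $M$ independent runs completes the proof. ∎

## Appendix C: Proofs for Section 4

*Proof of Lemma 5.* Let $0<\gamma\le h\le1$ and let $u$ be bounded. The identity

$$
\frac{\nu(hu)}{\nu(h)}-\frac{\nu'(hu)}{\nu'(h)}=\frac1{\nu(h)}\Big\{(\nu-\nu')(hu)-\frac{\nu'(hu)}{\nu'(h)}(\nu-\nu')(h)\Big\}
$$

gives

$$
\Big\|\frac{\nu(hu)}{\nu(h)}-\frac{\nu'(hu)}{\nu'(h)}\Big\|_r\le\frac{2\|u\|}\gamma\,\rho_r(\nu,\nu'). \tag{12}
$$

Define $Q_{n,n}\varphi:=\varphi$ and $Q_{p,n}\varphi:=g_p\,f(Q_{p+1,n}\varphi)$. For $\|\varphi\|\le1$, put

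$$
h_p:=\frac{Q_{p,n}1}{\|Q_{p,n}1\|},\qquad u_p:=\frac{Q_{p,n}\varphi}{Q_{p,n}1}.
$$

The map $\Phi_{p,n}:=\Phi_n\circ\dots\circ\Phi_{p+1}$ satisfies $\Phi_{p,n}(\nu)(\varphi)=\nu(h_pu_p)/\nu(h_p)$, and (A3) gives $h_p\ge\epsilon/\delta$.

Moreover, $u_p=f(h_{p+1}u_{p+1})/f(h_{p+1})$. The Markov kernel in this formula has each row bounded below by $\epsilon^2$ times any other row. Hence $\operatorname{osc}(u_p)\le2\lambda^{n-p}$.

Now write

$$
\nu_n-\pi_n=\sum_{p=0}^n\big\{\Phi_{p,n}(\nu_p)-\Phi_{p,n}(\Phi_p(\nu_{p-1}))\big\}.
$$

Subtract a constant from $u_p$ so that $\|u_p\|\le\lambda^{n-p}$, and apply (12) to each term. ∎

*Proof of Lemma 6.* Since $\rho_r$ increases with $r$, we may assume that $r\ge2$ and $\lambda\delta^{1/r}<1$. Put $J_n:=J$. For $p<n$, let $J_p$ be the PE whose island ends up on PE $J_{p+1}$ in the resampling at time $p$.

Algorithm 1 is unbiased, so in each resampling an island has at most $\delta$ offspring in conditional mean. Let $\mathcal F_p$ contain everything generated before Algorithm 1 is run at time $p$. Backward induction gives

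$$
\mathbb P(J_p=x\mid\mathcal F_p)\le\frac{\delta^{n-p}}m. \tag{13}
$$

Let $\nu_p:=\pi_p^{J_p}$ and $\|\varphi\|\le1$. Then

$$
\big(\nu_p-\Phi_p(\nu_{p-1})\big)(\varphi)=\alpha_p^{J_p}+\beta_{p-1}^{J_{p-1}}.
$$

Here $\alpha_p^x$ is the sampling error of the mutation that produces $\pi_p^x$, and $\beta_p^x:=(\check\pi_p^x-\Psi_p(\pi_p^x))(f\varphi)$. For $p=0$, the first term is the initial sampling error and the second is absent.

For fixed $x$, both $\alpha_p^x$ and $\beta_p^x$ are $\mathcal F_p$-measurable, and by (2) they have $L^r$ norm at most $C_r/\sqrt M$. By (13),

$$
\rho_r\big(\nu_p,\Phi_p(\nu_{p-1})\big)\le\frac{C_r\,\delta^{(n-p+1)/r}}{\sqrt M}.
$$

Since $\lambda\delta^{1/r}<1$, Lemma 5 gives $\rho_r(\pi_n^J,\pi_n)\le C_{r,\delta,\epsilon}/\sqrt M$, uniformly in $n$. By (12), applying $\Psi_n$ multiplies this distance by at most $2\delta$. The resampling within PE $J$ adds at most $C_r/\sqrt M$. ∎
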